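# BEST-QUERY REGRET OF BAYESIAN UCB FROM ONE TAIL BOUND AND ONE DETERMINANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization (BO) with upper confidence bound (UCB) acquisition is usually analyzed by building confidence intervals, adding up the regret of all rounds, and bounding a sum of posterior variances. Anonymous (2027) take this route to prove the main theorem for Multiverse Bayesian Optimization (MvBO), a best-query bound $\sqrt{C_1\beta_T\gamma_T/T}$ on a finite domain without repeated queries. We give a shorter, self-contained proof with the same assumptions, constant, and failure probability, valid at all horizons simultaneously. One Gaussian tail bound, applied to the gap between a competitor and the query, shows that the final regret bounds the variance at every earlier query from below. One Gram determinant shows that these variances cannot all be large. The proof needs no confidence intervals, regret sum, variance sum, or feature-space determinant identities. Omitting its last inequality gives a sharper bound, which vanishes with the noise once the number of queries exceeds the feature dimension.

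## 1 INTRODUCTION

Bayesian optimization (BO) searches for the maximum of a costly function by letting a probabilistic model choose each evaluation. For Gaussian models and upper confidence bound (UCB) acquisition, the basic guarantee is due to Srinivas et al. (2010). It controls cumulative regret through information gain, and a bound for the best query follows by averaging.

Multiverse Bayesian Optimization (MvBO; Anonymous, 2027) runs UCB on concatenated kernel features, starts from an initial design, and never repeats a query. Its main theorem concerns only the best query. Its proof nevertheless inherits the tools built for cumulative regret, and adds a comparison of determinants to handle the initial design.

We work with the best query throughout. Its regret never increases, so a large final regret was large in every round, and no averaging is needed. Our contributions are:

- We prove Theorem 1 of Anonymous (2027) at full strength in two short steps (Section 4, with the complete proof in Appendix A.2).
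- We read a sharper bound off the same argument and recover the rate $\tilde O(\sqrt{r/T})$ for $r$ features (Section 4.2).
- We identify the precedents for each step and list the parts of the existing proof that become unnecessary (Sections 5 and 6).

## 2 PRELIMINARIES

**Best-query regret.** Let $f:\mathcal X\to\mathbb R$ be the objective. An optimizer observes noisy values on an initial set $S_0$ and then at queries $\mathbf x_1,\mathbf x_2,\dots$. Write $S_t=S_0\cup\{\mathbf x_1,\dots,\mathbf x_t\}$, and let $\mathcal D_t$ contain all observations through round $t$, including the initial ones. The best-query regret is

$$s_t=\max_{\mathbf x\in\mathcal X}f(\mathbf x)-\max_{\mathbf x\in S_t}f(\mathbf x).\tag{1}$$

It is nonnegative and nonincreasing in $t$.

**Information gain.** For a kernel $k$ and noise variance $\lambda>0$, define

$$\gamma_T=\max_{(\mathbf x_1,\dots,\mathbf x_T)\in\mathcal X^T}\tfrac12\log\det(\mathbf I+\lambda^{-1}\mathbf K_T),\qquad[\mathbf K_T]_{ij}=k(\mathbf x_i,\mathbf x_j).\tag{2}$$

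## 3 UCB WITHOUT REPEATED QUERIES

MvBO joins the features of several kernels into one map $\boldsymbol\Phi:\mathcal X\to\mathbb R^r$. How this map is built plays no role below. The model is $f(\mathbf x)=\boldsymbol\omega^\top\boldsymbol\Phi(\mathbf x)$ with $\boldsymbol\omega\sim\mathcal N(\mathbf 0,\sigma_\omega^2\mathbf I_r)$, so its kernel is $k(\mathbf x,\mathbf x')=\sigma_\omega^2\boldsymbol\Phi(\mathbf x)^\top\boldsymbol\Phi(\mathbf x')$.

Let $\mu_t(\mathbf x)$ and $\sigma_t(\mathbf x)$ be the posterior mean and standard deviation of $f(\mathbf x)$ given $\mathcal D_t$. Round $t$ selects

$$\mathbf x_t\in\arg\max_{\mathbf x\in\mathcal X\setminus S_{t-1}}\ \mu_{t-1}(\mathbf x)+\sqrt{\beta_t}\,\sigma_{t-1}(\mathbf x).\tag{3}$$

We write $v_t=\sigma_{t-1}^2(\mathbf x_t)$ for the variance at the selected point.

## 4 REGRET ANALYSIS

### 4.1 Assumptions

The setting is that of Anonymous (2027), with $\lambda$ in place of their $\sigma_\varepsilon^2$.

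**Assumption 1 (Queries).** *The domain is finite, $|S_0|=n_0$, and queries follow Eq. (3). A horizon $T$ is admissible if $1\le T\le|\mathcal X|-n_0$.*

**Assumption 2 (Prior).** *The features are fixed before any response is seen, and $f$ is drawn from the model of Section 3.*

**Assumption 3 (Noise).** *Each observation is $y=f(\mathbf x)+\varepsilon$, where the errors are $\mathcal N(0,\lambda)$, independent of one another and of $\boldsymbol\omega$.*

**Assumption 4 (Scale).** *The largest prior variance $\kappa^2=\max_{\mathbf x}k(\mathbf x,\mathbf x)$ is positive.*

Any randomness used to draw the features, draw $S_0$, or break ties is independent of $\boldsymbol\omega$ and the noise. We condition on it throughout.

### 4.2 Best-Query Regret

**Theorem 1 (Anonymous, 2027, Theorem 1).** *Let Assumptions 1–4 hold, fix $\delta\in(0,1)$, and set $\beta_t=2\log(|\mathcal X|t^2\pi^2/(6\delta))$. Outside an event of probability at most $\delta$, every admissible $T$ satisfies*

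$$s_T\le\sqrt{\frac{C_1\beta_T\gamma_T}{T}},\qquad C_1=\frac{8\kappa^2}{\log(1+\kappa^2/\lambda)}.\tag{4}$$

*Proof sketch.* Consider the Gaussian gap $f(\mathbf x)-f(\mathbf x_t)$ for an unqueried $\mathbf x$. The uncertainty at $\mathbf x$ enters the bounds on its mean and its standard deviation with opposite signs and cancels. One tail bound then gives $v_t\ge s_T^2/(4\beta_T)$ for all $t\le T$. The determinant in Eq. (2) is at least $\prod_t(1+v_t/\lambda)$, which limits $s_T$. Appendix A.2 contains the complete proof.

**Corollary 1 (A sharper bound).** *On the event constructed in that proof, every admissible $T$ satisfies*

$$s_T\le2\sqrt{\beta_T\lambda\,(e^{2\gamma_T/T}-1)}.\tag{5}$$

*This bound never exceeds the one in Eq. (4).*

**Corollary 2 (Feature dimension and noise).** *On the same event,*

$$s_T^2\le\frac{C_1\beta_T\,r}{2T}\log\Big(1+\frac{T\kappa^2}{r\lambda}\Big)\qquad\text{and}\qquad s_T^2\le4\beta_T\,\lambda^{1-r/T}\Big(\lambda+\frac{T\kappa^2}{r}\Big)^{r/T}.\tag{6}$$

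The first inequality is the $\tilde O(\sqrt{r/T})$ rate of MvBO. The second bound tends to zero as $\lambda\to0$ for each fixed $T>r$. By contrast, the bound in Eq. (4) is at least $2\kappa\sqrt{\beta_T/T}$ at every noise level, because $2\gamma_T\ge\log(1+\kappa^2/\lambda)$.

## 5 RELATED WORK

**Confidence intervals and cumulative regret.** The principle that regret forces uncertainty, and uncertainty forces a determinant to grow, underlies the analyses of Dani et al. (2008) and Srinivas et al. (2010). We take from the latter the schedule $\beta_t$, the union bound over points and rounds, and the scalar inequality behind $C_1$, which we write as Bernoulli's inequality. Their confidence-interval argument is still the one taught (Kristiadi, 2025), and their variance sum is still a starting point for finer results (Zheng, 2026). Wang et al. (2026) tighten the per-round bound using separate one-sided intervals at the optimum and the query. Concentration for the difference of two arms is familiar from linear best-arm identification (Soare et al., 2014), where the sampling rule is designed around such differences. We apply it to ordinary UCB, whose rule supplies the cancellation.

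**Smallest variances and determinants.** Iwazaki (2025) bounds the simple regret of noise-free UCB by the smallest posterior standard deviation along the run, using confidence intervals and an elliptical potential count lemma. Du et al. (2021) extract one round of small uncertainty from a feature-space determinant, which produces an expression of the same exponential form as Eq. (5). Huang et al. (2021) use a related argument for the eluder dimension. In greedy kernel interpolation, Wenzel et al. (2021) study products of noise-free posterior standard deviations, and Santin et al. (2023) connect them to kernel determinants. Our second step is this known idea, applied to the noisy observations. What we add is its combination with the gap bound, which yields the exact constant in Eq. (4) and absorbs the initial design.

## 6 COMPARISON OF THE PROOFS

The simplest earlier proof of Theorem 1 that we know is the argument of Srinivas et al. (2010), as adapted in Appendices A.2.2–A.2.3 of Anonymous (2027). Table 1 compares it with ours.

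**Table 1:** What each proof uses.

| Task | Earlier proof | Appendix A.2 |
|---|---|---|
| Bound regret in one round | Two-sided intervals at all points, then a chain through the optimum's upper bound and the query's lower bound | One one-sided tail bound for the gap |
| Reach $\gamma_T$ | Design matrices, the matrix determinant lemma, telescoping, and Sylvester's identity | Gram–Schmidt on the matrix that defines $\gamma_T$ |
| Handle the initial design | A semidefinite comparison for a ratio of determinants | One more conditioning variable |
| Combine the rounds | A regret sum, a variance sum, Cauchy–Schwarz, and averaging | The same lower bound for every factor |

Both proofs share the union bound and the scalar inequality. Inserting the smallest-variance arguments of Iwazaki (2025) or Du et al. (2021) into the earlier proof would shorten the last row but leave the first three.

## 7 CONCLUSION

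The best-query guarantee for MvBO follows from a tail bound for a Gaussian gap and the product formula for a Gram determinant. Treating the best query directly removes the steps inherited from cumulative regret and improves the dependence on the noise.

## LIMITATIONS AND FUTURE WORK

The proof keeps the classical passage from regret to variance to information gain, and simplifies how each passage is made. Like the original theorem, it bounds the best true value queried, not the value of a point recommended from noisy data. The gap argument also needs the Bayesian model. We do not simplify the self-normalized concentration behind the fixed-function and misspecified variants in Anonymous (2027).

## REFERENCES

Anonymous. Multiverse Bayesian optimization with joint finite-feature surrogates. Submitted to the *International Conference on Learning Representations*, 2027.

Varsha Dani, Thomas P. Hayes, and Sham M. Kakade. Stochastic linear optimization under bandit feedback. In *Conference on Learning Theory*, 2008.

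Simon S. Du, Sham M. Kakade, Jason D. Lee, Shachar Lovett, Gaurav Mahajan, Wen Sun, and Ruosong Wang. Bilinear classes: A structural framework for provable generalization in RL. In *International Conference on Machine Learning*, 2021.

Kaixuan Huang, Sham M. Kakade, Jason D. Lee, and Qi Lei. A short note on the relationship of information gain and eluder dimension. *arXiv:2107.02377*, 2021.

Shogo Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2502.19006.

Agustinus Kristiadi. Introduction to the analysis of probabilistic decision-making algorithms. *arXiv:2508.21620*, 2025.

Gabriele Santin, Tizian Wenzel, and Bernard Haasdonk. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. *arXiv:2307.09811*, 2023.

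Marta Soare, Alessandro Lazaric, and Rémi Munos. Best-arm identification in linear bandits. In *Advances in Neural Information Processing Systems*, 2014.

Niranjan Srinivas, Andreas Krause, Sham M. Kakade, and Matthias Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *International Conference on Machine Learning*, 2010. arXiv:0912.3995.

Haowei Wang, Jingyi Wang, and Qiyu Wei. Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization. *arXiv:2605.22561*, 2026.

Tizian Wenzel, Gabriele Santin, and Bernard Haasdonk. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *arXiv:2105.07411*, 2021.

Yilin Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. *arXiv:2612.11358*, 2026.

## A MATHEMATICAL APPENDIX

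### A.1 Gaussian Facts

We use three textbook facts, and include their justifications for completeness.

**(G1) Posterior.** *Given $\mathcal D_t$, the function $f$ is Gaussian. Its variances are at most $\kappa^2$ and depend only on the observed inputs, whether these were chosen adaptively or in advance.*

Each input is determined by earlier responses, so in either case the likelihood is proportional to $\prod_{(\mathbf x,y)\in\mathcal D_t}\exp(-(y-\boldsymbol\omega^\top\boldsymbol\Phi(\mathbf x))^2/(2\lambda))$. The posterior of $\boldsymbol\omega$ is therefore Gaussian, with precision $\sigma_\omega^{-2}\mathbf I+\lambda^{-1}\sum_{\mathbf x\in S_t}\boldsymbol\Phi(\mathbf x)\boldsymbol\Phi(\mathbf x)^\top$.

**(G2) Tail.** *A Gaussian variable $G$, possibly constant, exceeds $\mathbb EG+b\,\mathrm{sd}(G)$ with probability at most $e^{-b^2/2}$ for $b>0$.*

This is Markov's inequality for $e^{bZ}$ with $Z$ standard normal.

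**(G3) Determinant.** *The covariance determinant of a Gaussian vector $(Y_1,\dots,Y_T)$ equals $\prod_t\operatorname{Var}(Y_t\mid Y_1,\dots,Y_{t-1})$. Conditioning on further jointly Gaussian variables cannot increase a factor.*

After centering, a conditional variance is the squared $L^2$ distance to the span of the conditioning variables. The product formula is Gram–Schmidt orthogonalization, and enlarging a span cannot increase the distance to it.

### A.2 Proof of Theorem 1

**Step 1: Large regret forces large variances.** Condition on $\mathcal D_{t-1}$, which determines $\mathbf x_t$, and abbreviate $b=\sqrt{\beta_t}$ and $\sigma=\sigma_{t-1}$. For each $\mathbf x\notin S_{t-1}$, the gap $G_{\mathbf x}=f(\mathbf x)-f(\mathbf x_t)$ is Gaussian by (G1). The rule (3) bounds its mean, and the triangle inequality bounds its standard deviation:

$$\mathbb EG_{\mathbf x}+b\,\mathrm{sd}(G_{\mathbf x})\le b\big(\sigma(\mathbf x_t)-\sigma(\mathbf x)\big)+b\big(\sigma(\mathbf x_t)+\sigma(\mathbf x)\big)=2\sqrt{\beta_tv_t}.$$

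If $s_t>2\sqrt{\beta_tv_t}$, then a maximizer of $f$ is unqueried and its gap also exceeds this level. By (G2) and a union bound over $\mathbf x$, this has probability at most $|\mathcal X|e^{-\beta_t/2}=6\delta/(\pi^2t^2)$. These bounds sum over $t$ to at most $\delta$. Since $s_t$ is nonincreasing and $\beta_t$ is increasing, with probability at least $1-\delta$,

$$v_t\ge\frac{s_t^2}{4\beta_t}\ge\frac{s_T^2}{4\beta_T}=:u_T\qquad\text{for all admissible }T\text{ and all }t\le T.\tag{7}$$

**Step 2: Large variances force a large determinant.** Fix a run satisfying Eq. (7). By (G1), its variances $v_t$ are also those of a fresh experiment in which the same inputs are prescribed in advance. In that experiment, let $\mathbf Y_0$ be the initial responses and $Y_1,\dots,Y_T$ the later ones. Then $(Y_1,\dots,Y_T)$ has covariance $\lambda\mathbf I+\mathbf K_T$, so (G3) gives

$$\det(\lambda\mathbf I+\mathbf K_T)\ge\prod_{t=1}^T\operatorname{Var}(Y_t\mid\mathbf Y_0,Y_1,\dots,Y_{t-1})=\prod_{t=1}^T(\lambda+v_t)\ge(\lambda+u_T)^T.$$

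Divide by $\lambda^T$. Since $u_T\le v_1\le\kappa^2$, Bernoulli's inequality $1+pa\ge(1+a)^p$ applies with $p=u_T/\kappa^2\in[0,1]$ and $a=\kappa^2/\lambda$. Hence

$$e^{2\gamma_T}\ge(1+u_T/\lambda)^T\ge(1+\kappa^2/\lambda)^{Tu_T/\kappa^2}.\tag{8}$$

Taking logarithms gives $s_T^2=4\beta_Tu_T\le C_1\beta_T\gamma_T/T$. $\square$

### A.3 Proofs of the Corollaries

**Corollary 1.** Put $w=\lambda(e^{2\gamma_T/T}-1)$. The first inequality in Eq. (8) says $u_T\le w$, which is Eq. (5).

For any inputs, the eigenvalues of $\mathbf K_T$ sum to at most $T\kappa^2$. The arithmetic–geometric mean inequality gives $e^{2\gamma_T}\le(1+\kappa^2/\lambda)^T$, so $w\le\kappa^2$. Thus Eq. (8) also holds with $w$ in place of $u_T$, and $4\beta_Tw\le C_1\beta_T\gamma_T/T$. $\square$

**Corollary 2.** At most $r$ eigenvalues of $\mathbf K_T$ are nonzero. Pad them with zeros to a list of length $r$. The same mean inequality gives the standard finite-rank estimate

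$$e^{2\gamma_T}\le\Big(1+\frac{T\kappa^2}{r\lambda}\Big)^r.$$

Substituting it into Eq. (4) gives the first bound in Eq. (6). Substituting it into Eq. (5) and dropping the term $-1$ gives the second. $\square$
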